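# Minimum-Energy Multicast, the Held–Karp Bound, and the Average Gain of Network Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu, Chou, and Kung expressed the minimum energy-per-bit of coded multicast as a linear program, and asked how much coding gains over optimal routing on average. We study this question for static networks in their layered model. We first prove a lower bound for networks with symmetric link energies. With $k$ destinations, the coded energy is at least half the Held–Karp traveling salesman bound of the terminals, less $k-1$ times the largest link energy. When all nodes use the same fixed power, it is also at most half that bound plus half a transmission. Both inequalities are attained. We then consider random planar networks with a fixed range, in which the mean degree grows faster than the logarithm of the area. As $k\to\infty$, the gain is asymptotically a continuous function of the density of destinations, and this function is everywhere greater than one. For sparse destinations it equals twice the ratio of the Euclidean Steiner tree constant to the Held–Karp constant. This value provably exceeds 1.07 and is empirically about 1.77. Under continuous power control, with path-loss exponent above two and many but polynomially sparse destinations, the same value is an asymptotic upper bound on the gain, and the gain stays bounded away from one.**

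***Index Terms*—Energy efficiency, Held–Karp bound, multicast, network coding, random networks, Steiner tree.**

## I. INTRODUCTION

This paper concerns the energy that network coding saves when a source $s$ sends common information to a set $T$ of $k$ destinations in a static wireless network. The saving is measured by the *gain* $\beta$, the minimum energy-per-bit with routing divided by the minimum energy-per-bit with coding.

Building on [2], Wu, Chou, and Kung [1] showed that $\beta$ is the integrality gap of a linear program; see also [3]. They gave an example with gain $10/9$, observed a saving of about 2% on a community network, and proposed characterizing the average gain over random instances.

Subsequent work bounded the gain in Euclidean networks by constants [4], [5]. Sharper results concern broadcasting to all nodes. Fragouli *et al.* [6] treated rings and grids. Adjih *et al.* [7] found the coded cost of broadcast in dense random unit-disk networks and deduced a gain of at least 1.642. To our knowledge, the limiting gain of multicast to a random subset of the nodes has not been determined.

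A simple example suggests the answer. Put the source and three destinations at the corners of a large square of side $\ell$, densely filled with relays of unit range. Routing follows a Steiner tree and uses about $(1+\sqrt3)\ell$ transmissions per message. Alternatively, send half of the message clockwise around the perimeter and the other half counterclockwise. As in the information exchange scheme of [1], one XOR transmission serves both directions, so about $2\ell$ transmissions suffice. Thus routing pays for a tree, while coding can pay for half a tour.

We show that this describes the optimum in every fixed-power network, up to an additive error of at most $k$, once the shortest tour is replaced by its Held–Karp relaxation [10]. The main step is a lower bound that holds for all network codes and needs no geometry (*Theorem 1*). It reduces the average gain for sparse destinations to a ratio of two classical constants. We then obtain the limiting gain of fixed-range random networks for every number of destinations (*Theorem 2*), and two-sided bounds under continuous power control (*Theorem 3*).

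The wired case is different, since there the coded cost is the bidirected cut relaxation [9]. Physical-layer broadcast lowers it to the undirected cut relaxation, which Goemans and Bertsimas [11] identified with half the Held–Karp bound.

Several tools are borrowed. Our lower bound starts from the moat-packing dual of that relaxation [13]. The new step is to trim the moats so that a broadcast cannot profit from crossing several at once. The dense endpoint of *Theorem 2* combines the coding scheme of [7] with the connected covering density of Bai *et al.* [8]. Our strict inequalities use rare local configurations, in the manner of Frieze and Pegden [21].

## II. RECIPROCAL NETWORKS

### A. Links and Cuts

Let $V$ be a finite set of nodes. For $u\ne v$, let $w(u,v)\in(0,\infty]$ be the least energy-per-bit with which $u$ reaches $v$. We assume that the network is *reciprocal*, meaning $w(u,v)=w(v,u)$, and connected. Let $p_{\max}$ be the largest finite value of $w$. The network has *fixed power* if $w$ takes only the values $1$ and $\infty$.

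A *transmission* $(u,p)$, where $p$ is a finite value of $w(u,\cdot)$, costs $p$ and reaches every $v$ with $w(u,v)\le p$. A *cut* is a set $W\subseteq V\setminus\{s\}$ that meets $T$. The transmission *enters* $W$ if $u\notin W$ and it reaches a node of $W$. By the max-flow min-cut theorem, the linear program of [1, Theorem 1] is

$$
\mathcal E_c=\min_{x\ge0}\sum_{(u,p)}p\,x(u,p)\quad\text{subject to}\quad\sum_{(u,p)\text{ enters }W}x(u,p)\ge1\quad\text{for all cuts }W. \tag{1}
$$

The routing optimum $\mathcal E_r$ is obtained by requiring $x\in\{0,1\}$, and $\beta=\mathcal E_r/\mathcal E_c$.

Solutions can be concatenated. If $x$ delivers from $s$ to $s'$ and $x'$ delivers from $s'$ to $t$, then $x+x'$ delivers from $s$ to $t$.

### B. Trees and Fractional Tours

Let $d$ be the shortest-path metric of $w$, and call $K=T\cup\{s\}$ the set of *terminals*. Let $S$ be the least $d$-length of a tree on a subset of $V$ that contains $K$. Define

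$$
H=\min_{y\ge0}\sum_{\{i,j\}\subseteq K}d(i,j)\,y_{ij}\quad\text{subject to}\quad\sum_{i\in U,\ j\in K\setminus U}y_{ij}\ge1\quad\text{for all }\emptyset\ne U\subseteq T. \tag{2}
$$

We use two known facts [10], [11]. First, (2) has an optimal solution with $\sum_jy_{ij}=1$ for every $i$. Hence $2H$ is the Held–Karp bound on the length of a tour through $K$. Second,

$$
S\le\frac{2k}{k+1}\,H. \tag{3}
$$

For points in the plane, $H_e(K)$ denotes (2) with Euclidean distances, and $S_e(K)$ denotes the length of the Euclidean Steiner minimal tree.

## III. MINIMUM ENERGY WITH NETWORK CODING

*Theorem 1 (Half of the Held–Karp Bound):*

1) Every reciprocal network satisfies $\mathcal E_c\ge H-(k-1)p_{\max}$.

2) Every fixed-power network satisfies

$$
H-(k-1)\le\mathcal E_c\le H+\tfrac12. \tag{4}
$$

*Remark:* Both ends of (4) are attained. For the lower end, join $s$ to the destinations by $k$ disjoint paths of $j$ hops. Then $H=kj$, and $kj-(k-1)$ transmissions suffice.

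For the upper end, take the example of [1, Fig. 1]. It is the cycle $s,a,c,t_1,e,t_2,d,b$, and it has $H=4$. Its cuts require each of

$$x_s,\quad x_c+x_{t_2},\quad x_d+x_{t_1},\quad x_a+x_b,\quad x_a+x_e,\quad x_b+x_e$$

to be at least 1. Adding the first three and half of the last three gives $\mathcal E_c\ge9/2$.

*Proof:* 1) We map the network into a tree of length $H$ and integrate the constraints of (1) over most of that tree.

*Step 1: The tree.* The dual of (2) maximizes $\sum_U\pi_U$ over $\pi\ge0$, indexed by nonempty $U\subseteq T$, subject to

$$
\sum_{U:\ |U\cap\{i,j\}|=1}\pi_U\le d(i,j)\qquad(i,j\in K). \tag{5}
$$

Among its optimal solutions, choose one that maximizes $\sum_U\pi_U|U|^2$. Any two sets $U,U'$ in its support are nested or disjoint. Otherwise, moving a small weight from $U$ and $U'$ to $U\cap U'$ and $U\cup U'$ would preserve (5) and the objective, and would increase the chosen sum.

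Form a rooted tree $\tau$ with a root and one further vertex for each set in the support. Join $U$ by an edge of length $\pi_U$ to its smallest proper superset in the support, or to the root if there is none. Regard the edges as continuous segments. Then $\tau$ has total length $H$ and at most $k$ leaves.

Let $\phi$ map each terminal to the smallest set of the support that contains it, or to the root if there is none. In particular, $\phi(s)$ is the root. The left side of (5) equals $d_\tau(\phi(i),\phi(j))$, so $\phi$ does not increase distances.

We extend $\phi$ to $V$ one node at a time, keeping this property. For a new node $v$, consider the balls in $\tau$ with center $\phi(u)$ and radius $d(u,v)$, for all $u$ already mapped. They intersect pairwise by the triangle inequality. Finitely many pairwise intersecting subtrees of a tree have a common point, and we take such a point as $\phi(v)$.

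For a point $q$ interior to an edge of $\tau$, let $W_q$ be the set of nodes mapped to $q$ or below it. This is a cut. If $(u,p)$ enters $W_q$ by reaching $v$, then the path from $\phi(u)$ to $\phi(v)$ passes through $q$. Therefore

$$
q\text{ is not on the path from }\phi(u)\text{ to the root},\qquad d_\tau(\phi(u),q)\le p. \tag{6}
$$

*Step 2: Trimming.* Partition $\tau$ into at most $k$ descending paths. The *main* path runs from the root to a leaf. Each further path runs from a point of an earlier path, called its *top*, to a new leaf, and excludes its top.

From each path other than the main one, delete the points within distance $p_{\max}$ of its top. The remaining set $\tau'$ has length at least $H-(k-1)p_{\max}$.

We claim that, for each transmission $(u,p)$, the points of $\tau'$ that satisfy (6) have total length at most $p$.

Put $z=\phi(u)$. The walk from $z$ to the root meets paths $P_0,\dots,P_m$ of the partition in this order, where $P_m$ is the main path. Let $z_i$ be its first point on $P_i$, and let $b_i=d_\tau(z,z_i)$. For $i<m$, the top of $P_i$ is $z_{i+1}$.

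Any other path is reached from $z$ through its top, so its points within distance $p$ of $z$ have been deleted. Thus a point $q\in\tau'$ that satisfies (6) lies on some $P_i$, at a distance $\xi>0$ below $z_i$, and $b_i+\xi\le p$. If $i<m$, the survival of $q$ also gives $(b_{i+1}-b_i)+\xi>p_{\max}\ge p$. Consequently,

$$
p-\xi\in[b_i,b_{i+1})\quad\text{if }i<m,\qquad\qquad p-\xi\in[b_m,p)\quad\text{if }i=m.
$$

The map $q\mapsto p-\xi$ preserves length on each $P_i$ and sends different paths to disjoint subsets of $[0,p)$. This proves the claim.

*Step 3: Integration.* For any feasible $x$, the claim gives

$$
H-(k-1)p_{\max}\le\int_{\tau'}\ \sum_{(u,p)\text{ enters }W_q}x(u,p)\,dq\le\sum_{(u,p)}p\,x(u,p).
$$

2) Only the upper bound remains. Take an optimal $y$ in (2), and lay each weight $y_{ij}$ along a shortest $i$–$j$ path. This gives capacities on the undirected links, of total value $H$, under which every cut has capacity at least 1.

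Let $\Delta_v$ be the total capacity of the links at $v$. Set $x(s,1)=1$ and $x(v,1)=\Delta_v/2$ for $v\ne s$. Since $\Delta_s\ge1$, the cost is $H-\Delta_s/2+1\le H+1/2$.

For each $t\in T$, the capacities support a unit $s$–$t$ flow on simple paths. A path that leaves $v\ne s$ uses two links at $v$. Hence the flow leaving any node $v$ is at most $x(v,1)$. Every path enters every cut that contains $t$, so $x$ satisfies (1). ∎

## IV. MINIMUM ENERGY WITH ROUTING

The corresponding estimate for routing is elementary.

*Lemma 1 (Routing and the Steiner Tree):* Every reciprocal network satisfies $S-(k-1)p_{\max}\le\mathcal E_r\le S$.

*Proof:* Directing a shortest tree away from $s$ gives the upper bound. Conversely, an optimal routing solution contains a distribution tree with at most $k$ leaves. Suppose that an internal node $u$ has $c_u$ children and spends energy $p_u$. Its outgoing links have total length at most $p_u+(c_u-1)p_{\max}$. Finally, $\sum_u(c_u-1)$ is the number of leaves minus one. ∎

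*Corollary 1 (Integrality Gap):* Every reciprocal network satisfies

$$
\beta\le\frac{2k}{k+1}\left(1+\frac{(k-1)p_{\max}}{\mathcal E_c}\right).
$$

For each $k$, the factor $2k/(k+1)$ is best possible.

*Proof:* Combine (3), *Theorem 1*, and *Lemma 1*. For tightness, take a fixed-power cycle with $k+1$ terminals spaced $j$ hops apart. It has $\mathcal E_r\ge kj-(k-1)$ and $j\le\mathcal E_c\le((k+1)j+1)/2$. Let $j\to\infty$. ∎

## V. AVERAGE GAIN

Let $Q=[0,\ell]^2$ with $\ell\to\infty$. We write w.h.p. for "with probability tending to one." Suppose that $K$ consists of $k+1$ independent uniform points of $Q$ and that $k\to\infty$. Then there are positive constants $b_{\rm S}$ [14], [15] and $b_{\rm HK}$ [12] such that, in probability,

$$
\frac{S_e(K)}{\ell\sqrt k}\to b_{\rm S},\qquad\frac{2H_e(K)}{\ell\sqrt k}\to b_{\rm HK}. \tag{7}
$$

Put $\gamma=2b_{\rm S}/b_{\rm HK}$. The constant $b_{\rm HK}$ is at most the analogous constant for tours, which is at most 0.92116 [14]. The spanning tree constant is at least 0.6008 [16], and the planar Steiner ratio is at least 0.824 [17]. Hence

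$$
\gamma\ge\frac{2(0.824)(0.6008)}{0.92116}>1.07. \tag{8}
$$

The tour bound 0.8810 in the recent preprint [18] raises this to 1.12. Experiments indicate that $b_{\rm HK}\approx0.708$ [19] and $b_{\rm S}\approx0.63$ (cf. [20]), which suggests $\gamma\approx1.77$. We do not prove this numerical value.

### A. Fixed Transmission Range

Place $n$ nodes independently and uniformly in $Q$, where $n/(\ell^2\log\ell)\to\infty$. Each transmission has unit range and unit energy. The first node is the source and the next $k\le n-1$ nodes are the destinations. Set $\beta=1$ if the network is disconnected.

*Theorem 2 (Average Gain With a Fixed Range):* There is a continuous function $g:[0,\infty]\to(1,\infty)$ with

$$
g(0)=\gamma,\qquad g(\infty)=\frac{2\pi}{2+\sqrt3}=1.683\ldots
$$

for which the following hold in this model.

1) If $k\to\infty$, then $\mathbb E\,|\beta-g(k/\ell^2)|\to0$.

2) If $k$ is fixed, then $\mathbb E\,|\beta-S_e(K)/H_e(K)|\to0$.

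*Remark:* The limit is $\gamma$ throughout the range $1\ll k\ll\ell^2$. In this range, the two-way scheme of Section I, run along a shortest tour, costs asymptotically half the tour length. The tour constant is strictly larger than $b_{\rm HK}$ [21], so that scheme is not asymptotically optimal. Empirically, it loses less than 1% [19].

For the proof we use an idealized network. Let $X$ be a finite subset of a square $B$. Put the source at the lower left corner of $B$, take $X$ as the destinations, and allow finitely many unit-range relays anywhere in the plane, possibly coinciding. Let $C(X,B)$ and $R(X,B)$ be the infima of $\mathcal E_c$ and $\mathcal E_r$ over all such relay placements.

*Lemma 2 (Freely Placed Relays):* Let $X$ consist of $k$ independent uniform points of $Q$, with $k/\ell^2\to\lambda\in(0,\infty]$. Then $C(X,Q)/\ell^2$ and $R(X,Q)/\ell^2$ converge in probability to constants $f_C(\lambda)$ and $f_R(\lambda)$. These functions are continuous on $(0,\infty)$ and satisfy $0<f_C<f_R$. Moreover, $f_C(\infty)=1/\pi$ and $f_R(\infty)=2/(2+\sqrt3)$.

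*Proof:* See Appendix A.

*Proof of Theorem 2:* Fix a small $\varepsilon>0$ and put $\rho=1/(1-2\varepsilon)$. By a union bound over small cells, w.h.p. every point of $Q$ is within distance $\varepsilon$ of a node. We work on this event.

*Sparse destinations.* Divide a segment into pieces of length at most $1/\rho$, and move the division points to nearby nodes. This gives

$$|u-v|\le d(u,v)\le\rho|u-v|+1.$$

A Euclidean Steiner minimal tree has at most $2k-1$ edges, and (2) has an optimal solution of total weight $(k+1)/2$. Hence

$$
H_e\le H\le\rho H_e+O(k),\qquad S_e\le S\le\rho S_e+O(k).
$$

By *Theorem 1* and *Lemma 1*, $\mathcal E_c=H+O(k)$ and $\mathcal E_r=S+O(k)$. If $k/\ell^2\to0$, then $k=o(\ell\sqrt k)$, so these errors are negligible. Since $\varepsilon$ is arbitrary, $\beta-S_e/H_e\to0$ in probability, both for fixed $k$ and for $k\to\infty$. In the latter case, (7) gives $\beta\to\gamma$.

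*Positive density.* Suppose that $k/\ell^2\to\lambda\in(0,\infty]$. Moving the source to or from a corner costs $O(\ell)$. We claim that

$$
C(T,Q)-O(\ell)\le\mathcal E_c\le C(\rho T,\rho Q)+O(\ell), \tag{9}
$$

and likewise for $R$ and $\mathcal E_r$. The left inequality holds because the actual nodes are one possible relay placement.

For the right inequality, shrink a solution for $\rho T$ by the factor $\rho$, project its relays onto $Q$, and move each relay to a node within distance $\varepsilon$. Adjacent nodes remain adjacent or merge, and we add the rates of merged nodes. The preimage of a cut is a cut, so the result is feasible.

Letting $\varepsilon\to0$ in (9) and applying *Lemma 2* gives $\beta\to g(\lambda):=f_R(\lambda)/f_C(\lambda)>1$ in probability.

*Continuity.* Set $g(0)=\gamma$. Suppose that $\lambda_j\in(0,\infty)$ tends to $0$ or to $\infty$. For each $j$, choose a network size with $\ell,k\ge j$, $n\ge\ell^3$, and $k=\lfloor\lambda_j\ell^2\rfloor$, so large that $|\beta-g(\lambda_j)|<1/j$ with probability at least $1-1/j$. The endpoint results apply to this sequence of networks, so $g$ is continuous at both endpoints. By passing to subsequences on which $k/\ell^2$ converges, we obtain statement 1) in probability.

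*Convergence in mean.* It suffices to bound $\beta$ on all connected unit-range networks. Choose a maximal set $K'\subseteq K$ that contains $s$ and has pairwise hop distances at least 5.

The nodes within four hops of a given node occupy $O(1)$ cells of diameter 1. They can all be served by routing to one of them in each cell and letting it transmit. Hence $\mathcal E_r\le S'+O(|K'|)$, where primes refer to the terminal set $K'$.

If $|K'|=1$, then $\mathcal E_r=O(1)$ and $\mathcal E_c\ge1$. Otherwise $H'\ge5|K'|/2$. Then (3) gives $\mathcal E_r=O(H')$, while *Theorem 1* gives $\mathcal E_c\ge H'-|K'|\ge3H'/5$. ∎

### B. Continuous Power Control

Now let the nodes form a Poisson process of unit intensity in $Q$, and let $w(u,v)=|u-v|^\alpha$. The source and the $k$ destinations are chosen uniformly from the nodes.

*Theorem 3 (Gain With Power Control):* For each $\alpha>2$, there is a constant $c_\alpha>0$ with the following property. If $k\to\infty$ and $k\le\ell^{2-\eta}$ for some fixed $\eta>0$, then for every $\varepsilon>0$, w.h.p.

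$$
1+c_\alpha\le\beta\le\gamma+\varepsilon.
$$

*Remark:* Thus power control cannot raise the gain for sparse destinations above its fixed-range value. The construction behind (4) no longer applies, because a two-way relay must reach the farther of its two neighbors.

For a path whose hops have energies $e_1,\dots,e_m$, define its *two-way energy* as

$$
e_1+e_m+\sum_{i<m}\max(e_i,e_{i+1})=2\sum_ie_i-\sum_{i<m}\min(e_i,e_{i+1}). \tag{10}
$$

This is the cost of letting every node on the path reach its neighbors on the path once.

*Lemma 3 (One-Way and Two-Way Energies):* There are constants $\mu>0$ and $\theta\in(0,1)$, depending only on $\alpha>2$, such that the following hold w.h.p. for each fixed $\varepsilon\in(0,1)$.

1) Forbidding ranges above $\log\ell$ changes none of $\mathcal E_c$, $\mathcal E_r$, and $d$.

2) All nodes $u,v$ satisfy $\big|d(u,v)-\mu|u-v|\big|\le\varepsilon|u-v|+\ell^\varepsilon$.

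3) Any two nodes with $|u-v|\ge\ell^\varepsilon$ are joined by a path of two-way energy at most $2\theta\mu|u-v|$.

*Proof:* See Appendix B.

*Proof of Theorem 3:* By *Lemma 3*, we may take $p_{\max}\le(\log\ell)^\alpha$. A shortest tree in a metric can be taken to have at most $2k-1$ edges, and $k\ell^\varepsilon=o(\ell\sqrt k)$ for $\varepsilon<\eta/2$. As in the sparse case above, *Theorem 1* and *Lemma 1* give, in probability,

$$
\mathcal E_r=\mu S_e(K)+o(\ell\sqrt k),\qquad\mathcal E_c\ge\mu H_e(K)-o(\ell\sqrt k). \tag{11}
$$

Together with (7), this proves the upper bound.

For the lower bound, fix an even $m$ with $\theta(m+3)\le m-11$. Consider the following pattern of $m^3$ points in the unit square:

$$
\left(\frac{i-1/2}{m^2},\ \frac{j-1/2}{m}\right),\qquad1\le i\le m^2,\quad1\le j\le m.
$$

Visiting the rows in alternate directions gives a tour of length at most $m+2$.

The disks of radius $r=1/(2m)$ about these points cover an area of at least $1-m^{-2}$. The $r$-neighborhood of a tree of length $L$ has area at most $2rL+\pi r^2$. Hence a tree containing the pattern has length at least $m-2/m$. If each point is moved by at most $m^{-4}$, the tour has length at most $m+3$, and every tree containing the points has length at least $m-1$.

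Tile $Q$ with blocks of side $\sigma=\ell/\lfloor\sqrt k\rfloor$. Call a block *special* if it does not contain $s$ and its destinations form exactly such a perturbed pattern, scaled by $\sigma$. Each block is special with probability bounded away from zero. Moving one terminal changes the number $N$ of special blocks by at most two. By the bounded differences inequality, $N\ge ck$ w.h.p., for some $c=c(m)>0$.

Take a Euclidean Steiner minimal tree for $K$. Its part inside a special block has length at least $(m-5)\sigma$, since this part together with the block boundary connects the pattern. In each special block, replace this part by the boundary and a segment to one pattern point. The new set is connected. It contains the set $K'$ consisting of the chosen points and the terminals outside special blocks. Therefore

$$
S_e(K')\le S_e(K)-(m-10)\sigma N.
$$

Route the message to $K'$, at cost at most $\mu S_e(K')+o(\ell\sqrt k)$.

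In a special block, consecutive points of the tour are at distance at least $\ell^{\eta/3}$. Join them by the paths of *Lemma 3*, forming a closed walk from the chosen point. On each path, let every node transmit at rate $1/2$ with the energy needed to reach its neighbors on that path.

Consider a set that meets the walk but omits its starting point. It is entered from the position just before the first visit and from the position just after the last visit, at rate $1/2$ each. Thus the whole pattern is served, at cost at most $\theta\mu(m+3)\sigma\le\mu(m-11)\sigma$.

Summing these costs and using (11), we get $\mathcal E_c\le\mathcal E_r-\mu\sigma N+o(\ell\sqrt k)$. Since $\sigma N\ge c\ell\sqrt k$ and $\mathcal E_r\sim\mu b_{\rm S}\ell\sqrt k$, the lower bound follows. ∎

## VI. CONCLUSION

In a fixed-power network, the minimum energy of multicast is within $k$ transmissions of the Steiner tree length under routing, and within $k$ transmissions of half the Held–Karp bound under coding. The lower bounds extend to all reciprocal networks. For fixed-range random networks well above the connectivity threshold, we have characterized the average gain asked for in [1] for every number of destinations.

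Three questions remain open. We have no closed form for $g$ between its endpoints. Under continuous power control, we have bounded the gain but have not shown that it converges. Finally, our results do not cover mobile networks, whose time-lined graphs are not reciprocal.

## APPENDIX A
## PROOF OF *LEMMA 2*

A minimal routing solution is a set of transmitters that contains the source, is connected at range 1, and reaches every destination.

*1) Finite density.* Let $F$ be either $C$ or $R$. Routing along a grid serves all of $Q$, so $F=O(\ell^2)$. Any $j\le\ell^2$ points can be joined to the corner by a tree of length $O(\ell\sqrt j)$, and hence served with $O(\ell\sqrt j)$ transmissions. Therefore

$$
F(X,Q)\le F(X\cup Y,Q)\le F(X,Q)+O\big(\ell\sqrt{|Y|}\big). \tag{12}
$$

Cover $Q$ by a grid of $\lceil\ell/M\rceil^2$ squares $B_i$ of side $M$, starting at its corner. Routing to their corners gives

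$$
F(X,Q)\le\sum_i\big(F(X\cap B_i,B_i)+M+1\big). \tag{13}
$$

Let $\Pi$ be a Poisson process of intensity $\lambda$ in the plane. Put $Z_\ell=F(\Pi\cap Q,Q)/\ell^2$ and $f=\liminf_\ell\mathbb EZ_\ell$. Choose $M$ with $\mathbb EZ_M+(M+1)/M^2<f+\varepsilon$. By (13), monotonicity, and the law of large numbers, $Z_\ell\le f+2\varepsilon$ w.h.p. Since $Z_\ell$ is bounded and $\liminf\mathbb EZ_\ell=f$, it follows that $Z_\ell\to f$ in probability.

Couple $X$ and $\Pi\cap Q$ so that one contains the other. They differ in $o(\ell^2)$ points, so (12) transfers the limit to $X$. It also gives $|f(\lambda)-f(\lambda')|=O(\sqrt{|\lambda-\lambda'|})$.

Finally, w.h.p. $X$ contains $\Omega(\ell^2)$ points at pairwise distances above 2. No transmission reaches two of them, so $f_C>0$.

*2) Coding when $\lambda=\infty$.* Fix a small $\delta>0$ and divide $Q$ into $\lceil\ell/\delta\rceil^2$ equal cells. W.h.p. all but $o(\ell^2)$ cells meet $X$. Choose one destination in each occupied cell. The cells whose chosen destinations are reached by one transmission have total area at most $\pi(1+2\delta)^2$. Summing the singleton cuts gives

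$$C\ge\frac{(1-o(1))\,\ell^2}{\pi(1+2\delta)^2}.$$

For the upper bound we follow [7]. Put relays at the points of $\delta\mathbb Z^2$ within distance 1 of $Q$. Every unit disk contains at least $\nu+1$ lattice points, where $\nu=\pi(1-\delta)^2/\delta^2-1$. Give every relay rate $1/\nu$. In addition, route the message to all relays outside $Q$, using $O(\ell)$ transmissions.

A cut that contains a relay outside $Q$ is satisfied by the routed part. A cut that contains no lattice relay is entered by all lattice neighbors of one of its destinations. For any other cut, let $A\subseteq Q$ be its set of lattice relays, and let $D$ be the set of lattice points in the unit disk about the origin. The cut is entered from every point of $(A+D)\setminus A$. There are at least $\nu$ such points, by the sumset inequality $|A+D|\ge|A|+|D|-1$.

Hence $C\le\ell^2/(\delta^2\nu)+O(\ell)$. Letting $\delta\to0$ gives $f_C(\infty)=1/\pi$.

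*3) Routing when $\lambda=\infty$.* The constant here is that of [8]; we include a short proof. Let $h=1+\sqrt3/2$. Place transmitters at unit spacing on rows that are $h$ apart, shifting alternate rows by $1/2$. The triangles between consecutive rows have circumradius 1, so every point is covered. Joining the rows gives $R\le\ell^2/h+O(\ell)$.

Conversely, take an optimal routing solution and put $r=1+2\delta$. Add the centers of the $o(\ell^2)$ empty cells. The disks of radius $r$ about the resulting points cover $Q$, so the points are connected at range $2r$. At range $r$ they have $o(\ell^2)$ components, which can be joined by adding $o(\ell^2)$ midpoints.

Regard these $N\le R+o(\ell^2)$ points as a subset of the torus of side $\ell$, discarding duplicates. A Delaunay triangulation has $2N$ triangles, each of circumradius at most $r$. It contains a minimum spanning tree, whose $N-1$ edges have length at most $r$.

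A triangle has $j\in\{0,1,2\}$ tree edges. Its area divided by $r^2$ is at most $3\sqrt3/4$, $h/2$, or $1/2$, respectively. The middle value is the maximum of $\frac a2\big(1+\sqrt{1-a^2/4}\big)$ over $0\le a\le1$. In all three cases, the bound is at most $h/2-0.4(j-1)$. The values of $j$ sum to $2(N-1)$, so

$$\ell^2/r^2\le Nh+0.8.$$

Letting $\delta\to0$ gives $f_R(\infty)=1/h$.

*4) Strict inequality when $\lambda<\infty$.* For a block $B$ of side $M\ge1$, take the grid of spacing $1/2$ through its lower left corner. Let $\Phi_B$ consist of the grid points within distance 2 of $\partial B$. This set is connected and reaches every point within distance 1 of $\partial B$. It has at most $c_0M$ points, for an absolute constant $c_0$. Call $B$ *favorable* if

$$
R(\Pi\cap B,B)-C(\Pi\cap B,B)\ge2c_0M+1.
$$

By parts 2) and 3), for a large fixed integer $M$, this event has positive probability given that $B$ contains $M^3$ points. It therefore has positive probability for every $\lambda>0$.

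Place $\Omega(\ell^2)$ such blocks in $Q$, at distance at least 3 from one another and from the source. W.h.p. $\Omega(\ell^2)$ of them are favorable.

Let $P$ be an optimal routing solution for $\Pi\cap Q$. Both ends of a link that crosses $\partial B$ are adjacent to $\Phi_B$. Hence $(P\cap B)\cup\Phi_B$ is a routing solution for $\Pi\cap B$. For a favorable block, this gives

$$|P\cap B|\ge R(\Pi\cap B,B)-c_0M>0.$$

For the same reason, replacing $P\cap B$ by $\Phi_B$ in every favorable block still serves the corners of these blocks and all destinations outside them. Now serve each favorable block by coding from its corner. This saves at least one unit of energy per favorable block, so $f_C(\lambda)<f_R(\lambda)$. ∎

## APPENDIX B
## PROOF OF *LEMMA 3*

Extend the Poisson process to the plane. Let $D(x,y)$ be the least energy of a path in the extended process between the points of the process nearest to $x$ and $y$. We use the following consequence of the concentration bounds of Howard and Newman [22, Sec. 2]. There are $\mu,\kappa>0$ such that, for each $\varepsilon>0$ and all sufficiently large $|x-y|$,

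$$
\Pr\Big(\big|D(x,y)-\mu|x-y|\big|>\varepsilon|x-y|\Big)\le\exp(-|x-y|^\kappa). \tag{14}
$$

1) Divide $Q$ into equal cells of side $a\in[2\sqrt{\log\ell},3\sqrt{\log\ell}]$. W.h.p. no cell is empty. A transmission of range $3a$ reaches its own cell and all adjacent cells.

A transmission of range $r>\log\ell$ can therefore be replaced by routing through the $O(r^2/a^2)$ cells that its disk meets. This costs $O(r^2a^{\alpha-2})$, which is less than $r^\alpha$ for large $\ell$. The replacement enters every cut that the original transmission enters. This proves 1). Routing through cells also gives

$$
d(u,v)=O\big((|u-v|+a)\,a^{\alpha-1}\big). \tag{15}
$$

2) Put $L=\ell^{\varepsilon/2}$ and $\varepsilon'=\min(\varepsilon,\mu)/4$. Rounding two points of the process to integer points changes $D$ by $O(1)$. By (14) and a union bound over integer points, w.h.p.

$$
\big|D(u,v)-\mu|u-v|\big|\le\varepsilon'|u-v| \tag{16}
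$$

for all points $u,v$ of the process in $[-\ell,2\ell]^2$ with $|u-v|\ge L$. Since $d\ge D$, this gives the lower bound on $d$. That bound is trivial for closer pairs.

Suppose that $L\le|u-v|\le3L$ and that $u\in Q$ is at distance at least $10L$ from $\partial Q$. Then an optimal path for $D(u,v)$ stays in $Q$. Indeed, its hops are shorter than $\ell$, so its first point $z$ outside $Q$ would satisfy $D(u,z)\ge7.5\mu L>D(u,v)$ by (16). Thus $d=D$ for such pairs.

For general $u,v$, choose points $u',v'\in Q$ within distance $16L$ of them and at distance at least $11L$ from $\partial Q$. If $|u'-v'|\le10L$, then (15) suffices. Otherwise, divide the segment $u'v'$ into equal pieces of length between $2L$ and $2.5L$, and choose a node within distance $2a$ of each division point. Apply (16) to the pieces and (15) to the two ends. This gives

$$
d(u,v)\le(\mu+\varepsilon')(1+2a/L)\,|u'-v'|+O(La^{\alpha-1}),
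$$

which proves 2).

3) Fix $b\ge1$ with $(2b)^{\alpha-1}\ge64\mu$, and tile the plane with half-open boxes of side $b$. For a constant $\delta<1$ chosen below, call a point of the process *isolated* if no other point lies within distance $\delta$. Call a box *bad* if its $3\times3$ neighborhood contains a point that is not isolated.

A box is bad with probability at most $q=9\pi b^2\delta^2$. These events are independent for boxes whose indices agree modulo 5. Choose $\delta$ so that $16q^{1/50}\le1/2$.

A *chain* is a sequence of distinct boxes in which consecutive boxes touch. There are $O(\ell^28^N)$ chains of length $N$ that start in $Q$. If half of the boxes of a chain are bad, then at least $N/50$ bad boxes lie in one residue class. This has probability at most $2^Nq^{N/50}$. Hence, w.h.p., fewer than half of the boxes are bad in every such chain with $N\ge\log^2\ell$.

Let $|u-v|\ge\ell^\varepsilon$. Applying part 2) with arbitrarily small parameters gives $d(u,v)\le(\mu+o(1))|u-v|\le2\mu|u-v|$, uniformly over such pairs. Draw a shortest $u$–$v$ path as a polygonal line. The boxes that it meets contain a chain of length $N\ge|u-v|/(2b)$.

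Suppose that the $3\times3$ neighborhood of a box in this chain contains no node of the path. Then the box is crossed by a hop of length $x\ge2b$, and such a hop meets at most $4x/b$ boxes. These hops have total length at most $d(u,v)/(2b)^{\alpha-1}\le|u-v|/32$. They therefore account for at most $N/4$ boxes.

It follows that at least $N/4$ boxes of the chain are not bad and have a node of the path in their neighborhood. The path thus has at least $N/36$ isolated nodes. Each of them, other than $u$ and $v$, contributes at least $\delta^\alpha$ to the last sum in (10). The two-way energy is at most

$$
\left(2\mu-\frac{\delta^\alpha}{72b}+o(1)\right)|u-v|,
$$

which proves 3). ∎

## REFERENCES

[1] Y. Wu, P. A. Chou, and S.-Y. Kung, "Minimum-energy multicast in mobile ad hoc networks using network coding," *IEEE Trans. Commun.*, vol. 53, no. 11, pp. 1906–1918, 2005.

[2] R. Ahlswede, N. Cai, S.-Y. R. Li, and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.

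[3] D. S. Lun *et al.*, "Minimum-cost multicast over coded packet networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

[4] A. Goel and S. Khanna, "On the network coding advantage for wireless multicast in Euclidean space," in *Proc. IPSN*, 2008.

[5] A. Keshavarz-Haddad and R. Riedi, "Bounds on the benefit of network coding: Throughput and energy saving in wireless networks," in *Proc. IEEE INFOCOM*, 2008.

[6] C. Fragouli, J. Widmer, and J.-Y. Le Boudec, "Efficient broadcasting using network coding," *IEEE/ACM Trans. Netw.*, vol. 16, no. 2, 2008.

[7] C. Adjih, S. Y. Cho, and P. Jacquet, "Near optimal broadcast with network coding in large sensor networks," arXiv:0708.0975, 2007.

[8] X. Bai, S. Kumar, D. Xuan, Z. Yun, and T. H. Lai, "Deploying wireless sensors to achieve both coverage and connectivity," in *Proc. ACM MobiHoc*, 2006.

[9] A. Agarwal and M. Charikar, "On the advantage of network coding for improving network throughput," in *Proc. IEEE Inf. Theory Workshop*, 2004.

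[10] M. Held and R. M. Karp, "The traveling-salesman problem and minimum spanning trees," *Oper. Res.*, vol. 18, 1970.

[11] M. X. Goemans and D. J. Bertsimas, "Survivable networks, linear programming relaxations and the parsimonious property," *Math. Program.*, vol. 60, 1993.

[12] M. X. Goemans and D. J. Bertsimas, "Probabilistic analysis of the Held and Karp lower bound for the Euclidean traveling salesman problem," *Math. Oper. Res.*, vol. 16, 1991.

[13] M. Jünger and W. R. Pulleyblank, "Geometric duality and combinatorial optimization," in *Jahrbuch Überblicke Mathematik*, 1993.

[14] J. Beardwood, J. H. Halton, and J. M. Hammersley, "The shortest path through many points," *Proc. Cambridge Philos. Soc.*, vol. 55, 1959.

[15] J. M. Steele, "Subadditive Euclidean functionals and nonlinear growth in geometric probability," *Ann. Probab.*, vol. 9, 1981.

[16] F. Avram and D. Bertsimas, "The minimum spanning tree constant in geometrical probability and under the independent model: A unified approach," *Ann. Appl. Probab.*, vol. 2, 1992.

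[17] F. R. K. Chung and R. L. Graham, "A new bound for Euclidean Steiner minimal trees," *Ann. New York Acad. Sci.*, vol. 440, 1985.

[18] Z. Dong and J. Cao, "New bounds for the Euclidean TSP constant," arXiv:2610.02809, 2026.

[19] D. S. Johnson, L. A. McGeoch, and E. E. Rothberg, "Asymptotic experimental analysis for the Held–Karp traveling salesman bound," in *Proc. ACM-SIAM SODA*, 1996.

[20] D. M. Warme, P. Winter, and M. Zachariasen, "Exact algorithms for plane Steiner tree problems: A computational study," in *Advances in Steiner Trees*. Kluwer, 2000.

[21] A. Frieze and W. Pegden, "Separating subadditive Euclidean functionals," *Random Struct. Algorithms*, vol. 51, 2017; arXiv:1501.01944.

[22] C. D. Howard and C. M. Newman, "Geodesics and spanning trees for Euclidean first-passage percolation," *Ann. Probab.*, vol. 29, 2001; arXiv:math/0010205.
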